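# Privacy-preserving Average Consensus under Collusion: Privacy Limit and Asymptotically Optimal Algorithm Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network can compute the exact average of private initial states while each node hides its state behind added noise of variance $\sigma^2$. Against an observer of one node, uniform noise is known to be the best protection from estimation within a small error $\epsilon$, with disclosure probability $\delta_{\rm u}=\epsilon/(\sqrt3\sigma)$. We study the same design problem when $t$ of the $n$ nodes collude, know the topology and record every broadcast. The initial states have a flat prior, and the noises may have any joint law that is independent of them. Let $1\le t\le n-2$ and $\rho=\sqrt{t/(n(n-t))}$. On every $(t+1)$-connected network whose neighbors share secrets, we prove that the optimal disclosure probability is $\delta_{\rm u}(1+\Theta(\rho))$ once $\epsilon^2/(\rho\sigma^2)$ is small. If $t\to\infty$, $n-t\to\infty$ and $\epsilon^2=o(\rho\sigma^2)$, it equals $\delta_{\rm u}(1+(\kappa+o(1))\rho)$, where $\kappa\approx0.768$ is an explicit optimal transport constant. The lower bound comes from a martingale attack. The upper bound is attained by a distributed algorithm that adds bounded, non-uniform, zero-sum noise once. For $t=n-2$, the ratio of the optimum to $\delta_{\rm u}$ tends to $12\sqrt3/(5\sqrt5)$ as $n\to\infty$ and $\epsilon/\sigma\to0$.

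## I. Introduction

Average consensus lets the nodes of a network agree on the mean of their initial states through local communication, and it underlies many distributed estimation and control schemes [3]. In its plain form it hands each initial state to the neighbors. When the states are private, the nodes can instead broadcast noisy values and arrange for the noises to cancel.

Mo and Murray [4] reached the exact average with decaying Gaussian noises of this kind. Nozari et al. [5] showed that exactness is incompatible with differential privacy. He et al. [1] measured privacy by the disclosure probability, which is the largest probability of estimating an initial state within $\epsilon$. Their optimality theorem [1, Theorem 3.5] concerns an observer who sees the messages of one node and does not know the topology. It states that, for variance $\sigma^2$ and small $\epsilon$, the best noise is uniform and gives
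$$\delta_{\rm u}=\frac{\epsilon}{\sqrt3\,\sigma}.$$
Their OPAC algorithm combines independent uniform noises with secrets shared by neighbors. Optimal estimators for this criterion were derived in [2]. For a single release, the sharp bound at every $\epsilon$ is Lévy's concentration–variance inequality [11], and uniform noise also minimizes maximal leakage [12].

Collusion and correlated noise have been studied too. Ye et al. [6] proved that a node cannot be protected when all of its neighbors collude, and gave a protecting framework for the other cases. Gupta et al. [7] used modular masks to reveal only the sum, for inputs in a known bounded range. Correlated noises were designed for differential privacy in [8]–[10].

To our knowledge, these works do not determine the smallest disclosure probability that a variance budget allows against a coalition. The obstacle is that the exact average reveals the sum of the first-round noises. A coalition subtracts its own noises from this sum and learns something about the others. The design variable is therefore a joint law of $n$ noises, and it must resist all coalitions at once.

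We solve this problem for small $\epsilon$, up to constants in the excess over $\delta_{\rm u}$ for all sizes, and sharply in the limit. Put $\rho=\sqrt{t/(n(n-t))}$ with $1\le t\le n-2$. In the model of Section II (state-independent noise, a flat prior, and all broadcasts overheard), our contributions are the following.

- Every exact noise-adding algorithm has disclosure probability at least $\delta_{\rm u}(1+c\rho)$ when $\epsilon^2\le c\rho\sigma^2$, for an absolute constant $c>0$. The constant improves to $\kappa-o(1)$ when $t,n-t\to\infty$ and $\epsilon^2=o(\rho\sigma^2)$. No independence between nodes, density or higher moment is assumed.
- On $(t+1)$-connected networks with pairwise secrets, we give an algorithm that matches the order for all $n,t$ and the constant $\kappa$ in the limit. Its guarantee holds for every $\epsilon$.
- On these networks, collusion never costs more than the factor $\gamma=12\sqrt3/(5\sqrt5)\approx1.859$, and no smaller universal factor is possible.
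- In this model, the excess of OPAC over $\delta_{\rm u}$ is at least about $1.8\sqrt{n/t}$ times the optimal excess, as $\epsilon\to0$ and then $t,n-t\to\infty$.

Section II sets up the problem and Section III proves the lower bounds. Section IV presents the algorithm and the main result, Theorem 4.5. Section V compares the designs, and Section VI concludes.

## II. Preliminaries and Problem Formulation

The network is a connected undirected graph $G=(V,E)$ with $V=\{1,\dots,n\}$, $n\ge3$, and neighbor sets $N_i$. It is $(t+1)$-connected if it stays connected after any $t$ nodes are deleted. The letters $c,C$ denote positive absolute constants that may change from line to line.

### A. Average Consensus

Let $W$ be doubly stochastic, with positive entries exactly on the diagonal and on the edges, so that $W^k\to\frac1n\mathbf 1\mathbf 1^{\top}$. The general privacy-preserving average consensus (GPAC) algorithm of [1] is
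$$x^+(k)=x(k)+\theta(k),\qquad x(k+1)=Wx^+(k), \tag{1}$$
where node $i$ broadcasts $x_i^+(k)$. The iteration may be preceded by a setup phase that uses private randomness, public messages and, as in OPAC, secrets shared by neighbors.

**Definition 2.1.** A GPAC algorithm is *admissible* if

1. the setup phase and all noises are jointly independent of $x(0)$;
2. $\mathbf E\,\theta_i(0)^2\le\sigma^2$ for all $i$;
3. for every $x(0)$, all $x_i(k)$ converge almost surely to $\bar x=\frac1n\sum_jx_j(0)$.

As in [1], only the first-round noise has a budget.

### B. Privacy Definitions

A coalition $\mathcal C\subset V$ follows the algorithm and pools its knowledge. Its information set $\mathcal I_{\mathcal C}$ contains $G$, $W$, the algorithm, all public setup messages and all $x_j^+(k)$ with $j\in V$, $k\ge0$. It also contains the initial states, noises, random draws and secrets of its members. Thus it includes the information sets $\mathcal I_i^0$ and $\mathcal I_i^1$ of [1] for every $i$.

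In [1], all values of an unknown state are regarded as equally likely. We make this precise by a limit.

**Definition 2.2.** Let $x(0)$ be uniform on $[-R,R]^n$. The *disclosure probability* against $t$ nodes is
$$\delta_t=\max_{|\mathcal C|=t,\ i\notin\mathcal C}\ \limsup_{R\to\infty}\ \sup_{\hat x}\ \Pr\{|\hat x(\mathcal I_{\mathcal C})-x_i(0)|\le\epsilon\}, \tag{2}$$
where $\hat x$ ranges over measurable estimators.

Our attacks succeed with the same probability for every $x(0)$, so the lower bounds do not depend on the prior.

### C. Problem Formulation

Given $G$, $\sigma$, $\epsilon>0$ and $1\le t\le n-2$, we seek
$$\delta_t^*=\inf\{\delta_t:\ \text{the algorithm is admissible}\}.$$
Throughout,
$$h=n-t,\qquad \rho=\sqrt{\frac{t}{nh}},\qquad a=\sqrt3,\qquad \gamma=\frac{12\sqrt3}{5\sqrt5}.$$
Let $u$ be the uniform density on $[-a,a]$. Let
$$q(y)=\frac{(3-y^2)_+}{4a}$$
be the parabolic density on that interval, with distribution function $Q$. Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. The increasing map $T=Q^{-1}\circ\Phi$ transports $\varphi$ to $q$, and we define
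$$\kappa=\mathbf E[Z\,T(Z)]=\int_0^1\Phi^{-1}(p)\,Q^{-1}(p)\,dp. \tag{3}$$
The Cauchy–Schwarz inequality gives $\kappa\le\sqrt{3/5}<1$. Numerically, $\kappa\approx0.768$.

## III. Privacy Analysis of GPAC under Collusion

In this section the algorithm is any admissible one and $G$ is any connected graph. By scaling, we take $\sigma=1$ except in theorem statements and in Section III-D.

### A. Information Disclosed by the Exact Average

From the broadcasts, a coalition computes $x(k)$ for $k\ge1$, and hence $\bar x$. It therefore knows
$$\bar\theta=\frac1n\sum_j\theta_j(0)=\frac1n\sum_jx_j^+(0)-\bar x.$$
Let $\pi$ be an independent uniform permutation of $V$, and put
$$\xi_k=\theta_{\pi(k)}(0)-\bar\theta,\qquad X=\xi_n.$$
Let $\mathcal F_k$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_k$. The vector $\xi$ is exchangeable, its entries sum to zero, and $\mathbf EX^2\le1$.

For each fixed $\pi$, a guess $\hat X$ based on $\xi_1,\dots,\xi_t$ gives the coalition $\{\pi(1),\dots,\pi(t)\}$ the estimator $x^+_{\pi(n)}(0)-\bar\theta-\hat X$, whose error is $X-\hat X$. Averaging over $\pi$ yields $\Pr\{|X-\hat X|\le\epsilon\}\le\delta_t$.

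Let $X'=X+\epsilon U$, where $U$ is independent and uniform on $[-1,1]$. Given $\mathcal F_t$, the variable $X'$ has density
$$g(y)=\frac1{2\epsilon}\Pr\{|X-y|<\epsilon\mid\mathcal F_t\}.$$
Put $M=\sup_yg(y)$. Since $g$ is lower semicontinuous, the supremum may be taken over the rationals, and measurable guesses approach it. Hence
$$2a\,\mathbf EM\le\delta_t/\delta_{\rm u}. \tag{4}$$
Until the end of Section III-B we use only (4) and the stated properties of $\xi$. Our goal is to bound
$$D=\frac{\delta_t}{\delta_{\rm u}}-1+\frac{\epsilon^2}6$$
from below.

**Lemma 3.1.** Let $w$ be any $\mathcal F_t$-measurable random probability density. Then

(i) $2a\,\mathbf E\,w(X')\le\delta_t/\delta_{\rm u}$;

(ii) $2a\,\mathbf E\,(w-q)(X')\le D$;

(iii) $\mathbf E(X^2-3)_+\le2D$;

(iv) $\mathbf E\|g-u\|_1\le C\sqrt D$ if $D\le1$.

*Proof.* Part (i) follows from $\int wg\le M$ and (4). Since $2aq(y)=\frac12(3-y^2)+\frac12(y^2-3)_+$ and $\mathbf EX'^2\le1+\epsilon^2/3$,
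$$2a\,\mathbf E\,q(X')\ge1-\frac{\epsilon^2}6+\frac12\mathbf E(X'^2-3)_+ .$$
Subtracting this from (i) gives (ii). Subtracting it from (4) gives
$$2a\,\mathbf E\int q\,(M-g)+\frac12\mathbf E(X'^2-3)_+\le D. \tag{5}$$
Part (iii) follows from (5) and Jensen's inequality.

For (iv), put $I_1=\int_{|y|\le a}(M-g)$ and $I_2=\int_{|y|>a}g$. Then $1=2aM-I_1+I_2$, so $\|g-u\|_1\le2(I_1+I_2)$. For $0<b\le1$, the points within $b$ of $\pm a$ contribute at most $4bM$ to $I_1+I_2$. At the remaining points, $q\ge b/4$ inside the interval and $y^2-3\ge b$ outside it. By (4) and (5), $\mathbf E(I_1+I_2)\le C(b+D/b)$. Optimizing $b$ gives (iv). ∎

The inequality $D\ge0$ already recovers the lower bound of [1] as $\epsilon\to0$. To go beyond it, we reveal the coalition's noises one at a time. Exchangeability and the zero sum give
$$\mu_k:=\mathbf E[X\mid\mathcal F_k]=-\frac{\xi_1+\dots+\xi_k}{n-k}.$$
For $k\le t$, define
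$$r^2=\sum_{j=1}^t\frac1{(n-j)^2},\qquad d_k=\frac1{r^2(n-k)^2},\qquad s_k=\sum_{j=1}^kd_j,\qquad B_k=\frac{\mu_k}r .$$
Then $s_t=1$, $\rho^2\le r^2\le t/((n-1)(h-1))$ and $d_k\le1/t+1/h$. The martingale $B_k$ starts at $0$ and has increments
$$\Delta_k=\sqrt{d_k}\,(\mu_{k-1}-\xi_k).$$
Since $\mu_{k-1}=\mathbf E[\xi_k\mid\mathcal F_{k-1}]$, we have $\mathbf E\Delta_k^2\le d_k$ and $\mathbf E\mu_k^2\le r^2$.

Given $\mathcal F_{k-1}$ and $X$, the variables $\xi_k,\dots,\xi_{n-1}$ are exchangeable with sum $(n-k+1)\mu_{k-1}-X$. This gives the exact identity
$$\mathbf E[\Delta_k\mid\mathcal F_{k-1},X]=r\,d_k\,(X-\mu_{k-1}). \tag{6}$$

Call a sequence of instances *critical* if $t,h\to\infty$, $\epsilon\to0$ and $D\le\rho$. Along it, $r/\rho\to1$, while $\rho$, $D$ and $\max_kd_k$ tend to $0$. By Lemma 3.1(iv) and Jensen's inequality, every bounded uniformly continuous $\beta$ satisfies
$$\max_{0\le k\le t}\mathbf E\Big|\mathbf E[\beta(X)\mid\mathcal F_k]-\int\beta u\Big|\to0. \tag{7}$$
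By exchangeability, $X$ may be replaced by $\xi_{k+1}$ in (7).

For a smooth function $\chi$ with compactly supported derivative, write $P_\chi(z,s)=\mathbf E\chi(z+\sqrt{1-s}\,Z)$. The next lemma is a discrete Itô formula, proved by Lindeberg's method.

**Lemma 3.2.** Along a critical sequence, $\max_k|\Delta_k|\to0$ in probability, and
$$\mathbf E\max_{k\le t}\Big|P_\chi(B_k,s_k)-\mathbf E\chi(Z)-\sum_{j=1}^kP_{\chi'}(B_{j-1},s_{j-1})\Delta_j\Big|\to0. \tag{8}$$
In particular, $\mathbf EP_\chi(B_k,s_k)\to\mathbf E\chi(Z)$ uniformly in $k\le t$.

*Proof.* Put $e_k=\min\{\xi_k^2,3\}$. By Lemma 3.1(iii),
$$\mathbf E|\Delta_k^2-d_ke_k|\le d_k(2r+r^2+2D)=o(d_k),$$
uniformly in $k$. Since $\mathbf E|\Delta_k|\le\sqrt{d_k}$, it follows that $\sum_k\mathbf E[\Delta_k^2\min\{1,|\Delta_k|\}]\to0$. This proves the first claim.

We have $\partial_zP_\chi=P_{\chi'}$ and $\partial_sP_\chi=-\frac12P_{\chi''}$, and all derivatives are bounded. By Taylor's formula at $(B_{k-1},s_{k-1})$, the $k$th increment of $P_\chi(B_k,s_k)$ is
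$$P_{\chi'}\Delta_k+\tfrac12P_{\chi''}(\Delta_k^2-d_k)+O\big(\Delta_k^2\min\{1,|\Delta_k|\}+d_k|\Delta_k|+d_k^2\big).$$
The sum of the $L^1$ norms of the remainders tends to $0$. Next, split
$$\Delta_k^2-d_k=(\Delta_k^2-d_ke_k)+d_k\big(\mathbf E[e_k|\mathcal F_{k-1}]-1\big)+d_k\big(e_k-\mathbf E[e_k|\mathcal F_{k-1}]\big).$$
The first term is $o(d_k)$ in $L^1$, and so is the second, by (7). The third terms, multiplied by the bounded predictable factors $P_{\chi''}$, are martingale differences of total variance $O(\sum d_k^2)=o(1)$. Doob's inequality gives (8). Taking expectations gives the last claim. ∎

### B. Privacy Limit

A direct normal approximation of $B_t$ is too coarse for our purpose, because its error can be much larger than $\rho$. We instead build the density of a randomized guess as a martingale transform. Identity (6) then extracts the factor $r\sim\rho$ before any approximation is made. The use of the heat flow follows Bass's embedding [13], and the viewpoint is related to stochastic localization [14].

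**Theorem 3.3.** For every $\eta>0$ there is $m_0$ such that, if $\min\{t,h\}\ge m_0$ and $\epsilon\le\sigma/m_0$, every admissible algorithm satisfies
$$\frac{\delta_t}{\delta_{\rm u}}\ge1+(\kappa-\eta)\rho-\frac{\epsilon^2}{6\sigma^2}. \tag{9}$$

*Proof.* Since $\kappa<1$, counterexamples with $m_0\to\infty$ would form a critical sequence. It therefore suffices to prove $\liminf D/\rho\ge\kappa$ along every critical sequence. Fix $\eta\in(0,1/2)$ and an integer $m\ge1$, and assume $t,h>m$. Below, $C_\eta$ depends only on $\eta$.

*Step 1: decomposition of $q$.* The map $T$ is continuous, increasing and bounded. Choose a smooth partition of unity $\chi_1,\dots,\chi_L$ on $\mathbb R$ such that each $\chi_l$ is nonnegative and nonzero, each $\chi_l'$ has compact support, and $T$ varies by at most $\eta$ on the support of each $\chi_l$. Put
$$p_l=\mathbf E\chi_l(Z),\qquad q_l=\frac{q\cdot(\chi_l\circ T^{-1})}{p_l},\qquad \bar y_l=\int y\,q_l(y)\,dy,$$
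with $q_l=0$ outside $(-a,a)$. The $q_l$ are continuous densities, $\sum_lp_lq_l=q$, and $|\sum_l\bar y_l\chi_l-T|\le\eta$. Gaussian integration by parts gives
$$\sum_l\bar y_l\,\mathbf E\chi_l'(Z)=\mathbf E\Big[Z\sum_l\bar y_l\chi_l(Z)\Big]\ge\kappa-\eta. \tag{10}$$

Let $H_{l,k}=P_{\chi_l'}(B_{k-1},s_{k-1})$. Then $\sum_lH_{l,k}=0$ and $|H_{l,k}|\le\bar H:=1+\max_l\|\chi_l'\|_\infty$. Also let
$$\beta_l(x)=2a\,\mathbf E\,q_l(x+\epsilon U)-1.$$
These functions are bounded by $C_\eta$. They converge uniformly to $2aq_l-1$, whose integral against $u$ is $0$.

*Step 2: the attack.* Put $b=\eta\min_lp_l/(2\bar H)$ and $Y_{l,k}=\sum_{m<j\le k}H_{l,j}\Delta_j$. For $m<k\le t$, let $A_k\in\mathcal F_{k-1}$ be the event that, for all $l$,
$$\Big|\frac1m\sum_{j=1}^m\beta_l(\xi_j)\Big|\le m^{-1/4}, \tag{11}$$
$$|\mu_j|\le1,\quad|\Delta_j|\le b,\quad Y_{l,j}\ge-(1+\eta/2)p_l\qquad(m\le j<k). \tag{12}$$
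The events $A_k$ decrease in $k$.

Split the terms in (11) into martingale differences and conditional means. By (7), the left side has expectation at most $C_\eta m^{-1/2}+o(1)$. Condition (12) with $k=t$ holds with probability tending to one. For $\mu_j$ this is Doob's inequality, and for $\Delta_j$ it is Lemma 3.2. For $Y_{l,j}$ it follows from (8), because $P_{\chi_l}\ge0$ and the first $m$ increments tend to $0$ in probability. Markov's inequality now gives
$$\Pr(A_t^c)\le C_\eta m^{-1/4}+o(1). \tag{13}$$

Define
$$Y_l=\sum_{k=m+1}^t\mathbf 1_{A_k}\mathbf 1_{\{|\Delta_k|\le b\}}H_{l,k}\Delta_k .$$
The indices at which both indicators equal one form an initial segment. If it is empty, $Y_l=0$. If it ends at $k$, then $Y_l=Y_{l,k-1}+H_{l,k}\Delta_k\ge-(1+\eta)p_l$. Also $\sum_lY_l=0$. Therefore
$$w=\sum_l\big(p_l+(1-\eta)Y_l\big)q_l$$
is an $\mathcal F_t$-measurable density. Lemma 3.1(ii) yields
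$$D\ge(1-\eta)\sum_l\mathbf E[Y_l\beta_l(X)]=(1-\eta)(\Sigma_1-\Sigma_2), \tag{14}$$
where, with sums over all $l$ and $m<k\le t$,
$$\Sigma_1=\sum_{l,k}\mathbf E[\mathbf 1_{A_k}H_{l,k}\Delta_k\beta_l(X)],\qquad \Sigma_2=\sum_{l,k}\mathbf E[\mathbf 1_{A_k}\mathbf 1_{\{|\Delta_k|>b\}}H_{l,k}\Delta_k\beta_l(X)].$$

*Step 3: the main term.* By (6) and $\sum_lH_{l,k}=0$,
$$\Sigma_1=r\sum_{l,k}d_k\,\mathbf E\big[\mathbf 1_{A_k}H_{l,k}(X-\mu_{k-1})(\beta_l(X)+1)\big].$$
Dropping $\mu_{k-1}$ costs at most $C_\eta r^2$. The function $x(\beta_l(x)+1)$ converges uniformly to $2axq_l(x)$, whose integral against $u$ is $\bar y_l$. Conditioning on $\mathcal F_{k-1}$ and using (7) and (13), we obtain
$$\frac{\Sigma_1}r\ge\sum_{l,k}d_k\,\bar y_l\,\mathbf EH_{l,k}-C_\eta m^{-1/4}-o(1).$$
Lemma 3.2, applied to $\chi_l'$, gives $\mathbf EH_{l,k}\to\mathbf E\chi_l'(Z)$ uniformly in $k$. Since $\sum_{k>m}d_k\to1$, (10) implies
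$$\Sigma_1\ge r\big(\kappa-\eta-C_\eta m^{-1/4}-o(1)\big). \tag{15}$$

*Step 4: large increments.* Far enough along the sequence, $b/\sqrt{d_k}>3$ for all $k$. On $A_k\cap\{|\Delta_k|>b\}$ we then have $|\xi_k|>2$, and so
$$|\Delta_k|\le\frac{\Delta_k^2}b\le\frac{d_k(|\xi_k|+1)^2}b\le\frac{9d_k}b(\xi_k^2-3)_+ .$$
In $\Sigma_2$, the factor multiplying $\beta_l(X)$ is $\mathcal F_t$-measurable. By exchangeability, we may replace $\beta_l(X)$ by $\frac1m\sum_{j=1}^m\beta_l(\xi_{n+1-j})$. By (11), on $A_k$ this average has absolute value at most $m^{-1/4}+|\Gamma_l|$, where
$$\Gamma_l=\frac1m\sum_{j=1}^m\big(\beta_l(\xi_{n+1-j})-\beta_l(\xi_j)\big).$$
Swapping $\xi_j$ and $\xi_{n+1-j}$ changes the sign of one summand. It leaves the other summands, $\xi_k$ and the law of $\xi$ unchanged. The summands are thus orthogonal given $\xi_k$, and $\mathbf E[|\Gamma_l|\mid\xi_k]\le C_\eta m^{-1/2}$. By Lemma 3.1(iii) and $D\le\rho$,
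$$|\Sigma_2|\le C_\eta m^{-1/4}\sum_kd_k\,\mathbf E(\xi_k^2-3)_+\le C_\eta m^{-1/4}\rho. \tag{16}$$

Combining (14)–(16) gives $\liminf D/\rho\ge(1-\eta)(\kappa-\eta-C_\eta m^{-1/4})$. Let $m\to\infty$ and then $\eta\to0$. ∎

The next theorem covers the cases in which the coalition or its complement is small.

**Theorem 3.4.** (a) There is an absolute constant $c>0$ such that, for $1\le t\le n-2$ and $\epsilon\le c\sigma$, every admissible algorithm satisfies
$$\frac{\delta_t}{\delta_{\rm u}}\ge1+c\rho-\frac{\epsilon^2}{6\sigma^2}.$$
(b) As $n\to\infty$ and $\epsilon/\sigma\to0$, we have $\liminf\delta^*_{n-2}/\delta_{\rm u}\ge\gamma$.

*Proof.* (a) By Theorem 3.3 with $\eta=\kappa/2$, we may assume that $h$ or $t$ is bounded by an absolute constant.

Suppose that $h$ is bounded. Since $\mathbf E\xi_1\xi_2=-\mathbf EX^2/(n-1)$,
$$\mathbf E\mu_t^2=\frac{t\,\mathbf EX^2}{h(n-1)}\ge\rho^2\,\mathbf EX^2,$$
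and so $\mathbf E(X-\mu_t)^2\le1-\rho^2$. Apply Lemma 3.1(i) to $w(y)=q(y-\mu_t)$ and use $2aq(y)\ge(3-y^2)/2$. This gives $D\ge\rho^2/2$, which suffices because $\rho\ge1/(h+1)$.

Suppose that $t$ is bounded. Let $\tilde\xi$ be the point of $[-2,2]$ nearest to $\xi_1$, and apply Lemma 3.1(ii) to the density $w(y)=q(y)(1-\tilde\xi y/(2a))$. We have $|yq(y)|\le1/2$, $|\xi_1-\tilde\xi|\le(\xi_1^2-3)_+$ and $\mathbf E[\xi_1\mid X,U]=-X/(n-1)$. Hence
$$D\ge-\mathbf E[\tilde\xi X'q(X')]\ge\frac{\mathbf E[X'^2q(X')]-\epsilon/2}{n-1}-D.$$
Since $\int y^2qu=\sqrt3/10$, Lemma 3.1(iv) shows that the numerator exceeds $1/10$ when $D$ and $\epsilon$ are below a small absolute constant. If $D$ is above that constant, there is nothing to prove. Thus $D\ge c/n$, which suffices because $\rho\le(t+1)/n$.

(b) Here $\mu_t=(\xi_{n-1}+\xi_n)/2$. Let $u_b$ be the uniform density on $[-b,b]$, and let $K=u_b*u_b$. Then $K(0)=1/(2b)$, and $K$ has Lipschitz constant $1/(4b^2)$. For $w(y)=2K(2(y-\mu_t))$,
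$$\mathbf E\,w(X')\ge2\,\mathbf EK(\xi_n-\xi_{n-1})-\epsilon/b^2.$$
The random density $v=\frac1n\sum_ju_b(\cdot-\xi_j)$ satisfies
$$\mathbf E\int v^2\le\frac1{2bn}+\mathbf EK(\xi_n-\xi_{n-1}),\qquad \mathbf E\int y^2v\le1+\frac{b^2}3.$$
Hodges and Lehmann [15] proved that every density with finite second moment satisfies $\int v^2\ge\frac3{5\sqrt5}(\int y^2v)^{-1/2}$. Jensen's inequality and Lemma 3.1(i) now give
$$\frac{\delta_{n-2}}{\delta_{\rm u}}\ge\frac{\gamma}{\sqrt{1+b^2/3}}-\frac{2a}{bn}-\frac{2a\epsilon}{b^2}.$$
Let $n\to\infty$ and $\epsilon\to0$, and then let $b\to0$. ∎

### C. Privacy Loss under Independent Noises

The analysis in [1] assumes that the noises are independent and identically distributed (i.i.d.) across nodes. Under that restriction, $\rho$ is replaced by the larger quantity $h^{-1/2}$.

**Theorem 3.5.** Let an admissible algorithm have i.i.d. noises $\theta_1(0),\dots,\theta_n(0)$.

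(a) If $h\ge m_0$ and $\epsilon\le\sigma/m_0$, with $m_0$ as in Theorem 3.3, then (9) holds with $h^{-1/2}$ in place of $\rho$.

(b) If these noises are uniform on $[-a\sigma,a\sigma]$, as in OPAC, then
$$\liminf_{\epsilon\to0}\frac{\delta_t}{\delta_{\rm u}}\ge1+2a\,u^{*(h-1)}(0),$$
where $*$ denotes convolution. The right side is $2$ for $h=2$, and $1+(1+o(1))\sqrt{6/(\pi h)}$ as $h\to\infty$.

*Proof.* The coalition knows the sum $s$ of the $h$ other first-round noises. Hence no guess of one of them from $s$ succeeds with probability above $\delta_t$.

(a) Form $\xi$ from $n'$ i.i.d. copies of the noise, and put $t'=n'-h$. The mean of the copies and $\xi_1,\dots,\xi_{t'}$ are functions of $t'$ copies and of the sum of the other $h$. By independence, (4) holds for this vector with the original number $\delta_t$. Apply the bound of Theorem 3.3 and let $n'\to\infty$.

(b) Write $s=\theta+S'$, where $\theta$ is the target noise. For $\epsilon<a$, guess the point of $[-a+\epsilon,a-\epsilon]$ nearest to $s$. By the symmetry of $S'$, each of the cases $s>a-\epsilon$ and $s<-a+\epsilon$ contributes
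$$\frac1{2a}\int_{-\epsilon}^{\epsilon}\Pr\{S'>z\}\,dz=\frac{\epsilon}{2a}$$
to the success probability. The remaining case contributes $(1-\epsilon/a)\Pr\{|S'|\le\epsilon\}$. Divide by $\epsilon/a$ and let $\epsilon\to0$. The asymptotic form follows from the local central limit theorem. ∎

For example, on a triangle one curious node attains almost $2\delta_{\rm u}$ against OPAC for small $\epsilon$. The value $\delta_{\rm u}$ stated for OPAC in [1] therefore does not carry over to a known topology.

### D. Further Discussion

A term of size $\epsilon^2/(6\sigma^2)$ is present even for a single release. Noise that is uniform on $k$ points, spaced just over $2\epsilon$ apart, has disclosure probability $1/k$. As the spacing decreases to $2\epsilon$, the ratio of this probability to $\delta_{\rm u}$ tends to $(1+\epsilon^2/(3\sigma^2))^{-1/2}$. This is the lattice effect in Lévy's inequality [11]. The condition $\epsilon^2=o(\rho\sigma^2)$ makes it negligible compared with the cost of collusion.

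## IV. COPAC Algorithm

We now give a collusion-resistant counterpart of OPAC, called COPAC. The nodes are assumed to know $n$ and $t$.

### A. Algorithm Design

Theorem 3.5 shows that the noises must be correlated to reach the bound when $t\ll n$. COPAC draws them independently and repeats the draw until their sum is small. The sum is computed with the modular masks of [7]. It is then removed by centering, as in [8].

The parameters are a window $\omega\in\{1,\infty\}$ and an even log-concave density $f$ supported in $[-3,3]$. We write $\nu^2$ for the variance of $f$.

> **Algorithm 1: COPAC**
>
> 1. **Setup:** Each node $i$ independently draws $\zeta_i$ from $f$. Each pair of neighbors takes a fresh secret $F_{ij}=-F_{ji}$, uniform on $\mathbb R/7n\mathbb Z$.
> 2. Node $i$ floods $\zeta_i+\sum_{j\in N_i}F_{ij}\pmod{7n}$ through the network. By adding these values, every node recovers $S=\sum_j\zeta_j\in[-3n,3n]$.
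> 3. If $|S|>\omega$, all draws are discarded and the nodes return to step 1.
> 4. Node $i$ sets $\theta_i(0)=\frac\sigma\nu(\zeta_i-S/n)$, and $\theta_i(k)=0$ for $k\ge1$.
> 5. **Iteration:** The nodes run (1).

To choose $f$, define
$$\psi(y)=\int_0^yT^{-1}(x)\,dx\quad(|y|\le a),\qquad \psi^*(z)=\max_{|y|\le a}\{yz-\psi(y)\}.$$
The function $\psi$ is even and convex. It is bounded, since $T^{-1}(y)=O(\sqrt{\log(1/(a-y))})$ as $y\uparrow a$. The maximum defining $\psi^*(z)$ is attained at $y=T(z)$, so
$$\int\psi q+\mathbf E\psi^*(Z)=\kappa. \tag{17}$$
We use two designs.

- **Design 1:** $\omega=1$ and $f=f_\rho:=c_\rho e^{-\rho\psi}\mathbf 1_{[-a,a]}$, where $c_\rho$ normalizes the density.
- **Design 2:** $\omega=\infty$ and $f(y)=\frac3{20\sqrt5}(5-y^2)_+$. This is the extremal density of [15], with $\nu=1$ and $\int f^2=\frac3{5\sqrt5}$.

### B. Convergence and Privacy Analysis

**Theorem 4.1.** COPAC is admissible. Its noises are bounded and have mean zero, and $x(k)=W^k(x(0)+\theta(0))$ for $k\ge1$. The expected number of setup trials is $O(\sqrt n)$.

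*Proof.* In each trial, $S$ has an even unimodal density and variance at most $9n$. Chebyshev's inequality and unimodality give $\Pr\{|S|\le1\}\ge c/\sqrt n$, which bounds the expected number of trials.

The setup does not use $x(0)$. The noises are bounded, have mean zero by symmetry, and sum to zero. Hence $x(k)\to\bar x\mathbf 1$.

The probability of acceptance given $\zeta_i=y$ is nonincreasing in $|y|$, because $f^{*(n-1)}$ is even and unimodal. Conditioning on acceptance therefore does not increase $\mathbf E\zeta_i^2$. In the accepted trial, exchangeability gives
$$\mathbf E(\zeta_i-S/n)^2=\mathbf E\zeta_i^2-\mathbf E(S/n)^2\le\nu^2 .$$
Thus $\mathbf E\theta_i(0)^2\le\sigma^2$. ∎

**Lemma 4.2.** If $G$ is $(t+1)$-connected, then COPAC satisfies $\delta_t/\delta_{\rm u}\le2a\nu J$ for every $\epsilon>0$, where
$$J=\frac{\int\sup_y\{f(y)f^{*(h-1)}(s-y)\}\,\alpha(s)\,ds}{\int f^{*h}(s)\,\alpha(s)\,ds},\qquad \alpha(s)=\int_{-\omega}^{\omega}f^{*t}(s+y)\,dy. \tag{18}$$

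*Proof.* Fix $\mathcal C$ with $|\mathcal C|=t$, and fix $i\notin\mathcal C$. We first recall the argument of [7]. Since $G-\mathcal C$ is connected, the map from the secrets on its edges to the masks at its nodes is a homomorphism onto the zero-sum subgroup of $(\mathbb R/7n\mathbb Z)^h$. These masks are therefore uniform on that subgroup.

Consequently, the law of the coalition's data in one trial depends on $\zeta$ only through $(\zeta_j)_{j\in\mathcal C}$ and $s=\sum_{j\notin\mathcal C}\zeta_j$. Rejected trials are independent of the accepted one.

In the accepted trial, $(\zeta_i,s)$ has density proportional to $f(y)f^{*(h-1)}(s-y)\alpha(s)$. Given $s$, the variable $\zeta_i$ is independent of $(\zeta_j)_{j\in\mathcal C}$. A guess based on the setup data thus lies within $\epsilon\nu/\sigma$ of $\zeta_i$ with probability at most $2\epsilon\nu J/\sigma$.

The rest of $\mathcal I_{\mathcal C}$ is a function of the setup data and $x^+(0)$. Let $b$ bound all $|\theta_j(0)|$. The event $x^+(0)\in[-R+b,R-b]^n$ is independent of the setup, and its probability tends to one as $R\to\infty$. On this event, $x^+(0)$ is uniform and independent of the setup. Finally, estimating $x_i(0)$ within $\epsilon$ is the same as estimating $\zeta_i$ within $\epsilon\nu/\sigma$. Hence $\delta_t\le2\epsilon\nu J/\sigma=2a\nu J\,\delta_{\rm u}$. ∎

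To evaluate $J$ we need a uniform version of the local limit theorem.

**Lemma 4.3.** Let $0\le\rho\le1$ and $\phi_m(z)=\sqrt m\,f_\rho^{*m}(\sqrt m\,z)$. Then $\phi_m(z)\le Ce^{-|z|}$ for all $m\ge1$. For $m\ge6$ and $j\le2$, we have $|\phi_m^{(j)}(z)|\le Ce^{-|z|}$, and $\phi_m^{(j)}\to\varphi^{(j)}$ uniformly as $m\to\infty$ and $\rho\to0$.

*Proof.* For $m<6$, the density $\phi_m$ is uniformly bounded and has uniformly bounded support. Let $m\ge6$, and let $\tilde f$ be either $f_\rho$ or its tilt $f_\rho(y)e^{y/\sqrt m}/\Lambda$. Here $1\le\Lambda\le\cosh(a/\sqrt m)\le e^{3/(2m)}$.

In both cases $\tilde f$ is unimodal and $cu\le\tilde f\le Cu$. The modulus of its characteristic function at $x$ is therefore at most $1-c+c|\sin(ax)/(ax)|$, and also at most $C/|x|$. Together these give the bound $(1+cx^2)^{-1/2}$. The characteristic function of the rescaled $m$-fold convolution is then bounded by
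$$(1+cx^2/m)^{-m/2}\le(1+cx^2/6)^{-3}.$$
By Fourier inversion, the rescaled convolution and its first two derivatives are uniformly bounded.

For $\tilde f=f_\rho$, the central limit theorem and dominated convergence give the stated limits. For the tilt, the rescaled convolution is $\Lambda^{-m}e^z\phi_m(z)$. This gives the exponential bounds for $z\ge0$, and evenness gives them for $z<0$. ∎

**Theorem 4.4.** Let $G$ be $(t+1)$-connected and $1\le t\le n-2$. The following bounds hold uniformly in $\epsilon>0$.

(a) Design 1 has $\delta_t/\delta_{\rm u}\le1+C\rho$ whenever $h\ge h_0$, where $h_0$ is an absolute constant. As $t,h\to\infty$, it has $\delta_t/\delta_{\rm u}\le1+(\kappa+o(1))\rho$.

(b) Design 2 has $\delta_t/\delta_{\rm u}\le\gamma$.

*Proof.* (a) Let $h\ge7$, $\lambda=\sqrt{t/n}$ and $\lambda'=\sqrt{h/n}$. Then $\lambda^2+\lambda'^2=1$ and $\rho=\lambda/\sqrt h$. The function $\phi(z)=\sqrt h\,f^{*(h-1)}(\sqrt h\,z)$ satisfies the bounds and limits of Lemma 4.3. Substituting $s=h\rho z$ in (18) gives
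$$J=\frac1I\int\sup_y\Big\{f(y)\,\phi\Big(\lambda z-\frac y{\sqrt h}\Big)\Big\}\,\tilde\alpha(z)\,dz, \tag{19}$$
where
$$\tilde\alpha(z)=\frac12\int_{-1}^1\phi_t\Big(\lambda'z+\frac y{\sqrt t}\Big)dy\le Ce^{-\lambda'|z|},\qquad I=\frac12\int_{-1}^1\phi_n\Big(\frac y{\sqrt n}\Big)dy.$$
As $h\to\infty$, we have $I\to\varphi(0)$ uniformly in $t$. Choose $h_0$ so that $I\ge\varphi(0)/2$ for $h\ge h_0$.

Put $\ell(z)=-\phi'(\lambda z)/\lambda$. Since $\phi'(0)=0$,
$$\ell(z)=-z\int_0^1\phi''(x\lambda z)\,dx.$$
The same formula with $\varphi$ in place of $\phi$ gives $z\varphi(\lambda z)$. Hence $\ell(z)-z\varphi(\lambda z)\to0$ for each $z$ as $h\to\infty$, uniformly in $\lambda$. Moreover, $|\ell(z)|\le C|z|e^{-\lambda|z|}$. This follows from the bound on $\phi''$ when $\lambda|z|\le1$, and from the bound on $\phi'$ otherwise.

For $|y|\le a$, Taylor's formula gives
$$\phi\Big(\lambda z-\frac y{\sqrt h}\Big)=\phi(\lambda z)+\rho\,y\,\ell(z)+O\big(h^{-1}e^{-\lambda|z|}\big). \tag{20}$$
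If the supremum in (19) is replaced by an integral over $y$, the right side equals $1$. Since $f$ has mean zero and $\lambda+\lambda'\ge1$, it follows that
$$\int\phi(\lambda z)\,\tilde\alpha(z)\,dz=I+O(1/h).$$
Now insert (20) and $f(y)=c_\rho(1-\rho\psi(y)+O(\rho^2))$ into (19). Using $\rho^2\le1/h$, we get
$$\frac J{c_\rho}=1+\frac\rho I\int\max_{|y|\le a}\{y\ell(z)-\psi(y)\phi(\lambda z)\}\,\tilde\alpha(z)\,dz+O(1/h). \tag{21}$$
The integrand is bounded by $C(1+|z|)e^{-|z|}$. As $t,h\to\infty$, it converges pointwise to $\varphi(0)\psi^*(z)\varphi(z)$, because $\varphi(\lambda z)\varphi(\lambda'z)=\varphi(0)\varphi(z)$. Also $1/h=\rho\sqrt{1/t+1/h}$.

Hence $J/c_\rho\le1+C\rho$ for $h\ge h_0$. By dominated convergence, as $t,h\to\infty$,
$$J/c_\rho=1+\rho\,\mathbf E\psi^*(Z)+o(\rho).$$

It remains to account for the normalization. Since $\psi$ is bounded,
$$2ac_\rho=1+\rho\int\psi u+O(\rho^2),\qquad \nu=1+\frac\rho2\int(1-y^2)\psi u+O(\rho^2).$$
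As $\frac12(3-y^2)u=q$, the product is $2a\nu c_\rho=1+\rho\int\psi q+O(\rho^2)$. Lemma 4.2 and (17) now give both claims.

(b) Here $\alpha=1$. Write $f^{*(h-1)}=f*f^{*(h-2)}$ and move the supremum inside the convolution integral. Log-concavity then gives
$$J\le\int\sup_yf(y)f(s-y)\,ds=\int f(s/2)^2ds=\frac6{5\sqrt5}.$$
Thus $2a\nu J\le\gamma$. ∎

Combining the lower and upper bounds gives the main result.

**Theorem 4.5.** Let $G$ be $(t+1)$-connected and $1\le t\le n-2$.

(a) There are absolute constants $c,C>0$ such that, whenever $\epsilon^2\le c\rho\sigma^2$,
$$1+c\rho\le\frac{\delta_t^*}{\delta_{\rm u}}\le\min\{1+C\rho,\ \gamma\}.$$

(b) If $t\to\infty$, $n-t\to\infty$ and $\epsilon^2=o(\rho\sigma^2)$, then
$$\delta_t^*=\frac{\epsilon}{\sqrt3\,\sigma}\left(1+(\kappa+o(1))\sqrt{\frac{t}{n(n-t)}}\right),$$
and COPAC with Design 1 attains this expansion.

(c) If $t=n-2$, $n\to\infty$ and $\epsilon/\sigma\to0$, then $\delta_t^*/\delta_{\rm u}\to\gamma$, and COPAC with Design 2 attains this limit.

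*Proof.* The lower bounds follow from Theorems 3.3 and 3.4, after decreasing $c$ in (a). The upper bounds follow from Theorems 4.1 and 4.4. For $h<h_0$ in (a), use Design 2 and note that $\rho\ge1/h_0$, so that $\gamma\le1+C\rho$. ∎

**Remark 4.6.** The two terms of (17) explain the shape of the noise. Bending the uniform density by $e^{-\rho\psi}$ raises its peak at fixed variance, at relative cost $\rho\int\psi q$. It also limits the coalition's gain from moving its guess, to $\rho\,\mathbf E\psi^*(Z)$. By Young's inequality, the sum of the two coefficients is at least $\kappa$ for any bounded $\psi$. The uniform choice $\psi=0$ gives $a\,\mathbf E|Z|=\sqrt{6/\pi}\approx1.382$.

## V. Performance Evaluation

We compare the relative excess $\delta_t/\delta_{\rm u}-1$ as $\epsilon\to0$. The table evaluates the leading terms of Theorems 3.5 and 4.5 at $n=10^4$. The entries omit the $o(1)$ terms and are not simulation results.

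| Design | Leading term | $t=100$ | $t=5000$ | $t=9900$ |
|---|---|---|---|---|
| OPAC (lower bound) | $\sqrt{6/(\pi h)}$ | 1.39% | 1.95% | 13.8% |
| Any i.i.d. first-round noise (lower bound) | $\kappa/\sqrt h$ | 0.77% | 1.09% | 7.7% |
| COPAC, Design 1 (asymptotic optimum) | $\kappa\sqrt{t/(nh)}$ | 0.077% | 0.77% | 7.6% |

When many nodes lie outside the coalition, all these terms are small, and the comparison concerns the price of collusion. Reshaping the density reduces that price by the factor $\sqrt{6/\pi}/\kappa\approx1.8$. Correlating the noises reduces it by the further factor $\sqrt{n/t}$. For $t=n-2$, the gain is in the leading constant of $\delta_t$ itself: the ratio to $\delta_{\rm u}$ is at least $2$ for OPAC and at most $\gamma\approx1.859$ for Design 2.

COPAC adds no noise after the first round, so each node's expected noise energy over the whole run is at most $\sigma^2$, and convergence has the noise-free rate. Its cost is the setup phase, which needs flooding and fresh secrets. That phase does not involve the states and can be run in advance.

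## VI. Conclusions

We studied the variance-constrained noise design problem for exact average consensus against $t$ colluding nodes that overhear every broadcast. On $(t+1)$-connected networks with pairwise secrets, and for small $\epsilon$, the optimal disclosure probability exceeds the uniform-noise value by a relative amount of order $\sqrt{t/(n(n-t))}$. We found the sharp constant when $t$ and $n-t$ both grow, and the limiting optimum when $t=n-2$. COPAC attains both. We have not determined the sharp constants for fixed $t$ or fixed $n-t\ge3$, or the optimum for larger $\epsilon$. On less connected networks the lower bounds still apply, but we do not have matching algorithms.
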